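# A COMPUTATIONAL THRESHOLD FOR MULTI-TASK LOGISTIC LEARNING OF A RELU ENCODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive Language-Image Pretraining (CLIP) has been modelled as a family of logistic regression tasks that share an unknown kernel, each with its own independent sample. We ask when such tasks can be learned in polynomial time if the kernel is generated by one ReLU layer. We assume bounded logits, polynomially bounded norms and diverse task heads, and allow any bounded input distribution. The worst-case answer depends on the number $r$ of conditionally independent labels attached to one input. Statistically, $r=1$ suffices. Under the learning with errors (LWE) assumption, however, $r=1$ is intractable even for heads of constant condition number, and this holds for every non-affine bi-Lipschitz link. Under the same assumption, some constant $r$ suffices exactly when the inverse link is a polynomial. For the logistic link and problem size $N$, a kernel method that may choose and repeat tasks succeeds with $r=O(\log N)$. This order is necessary under the sparse learning parity with noise (LPN) assumption, and unconditionally for statistical query algorithms. When each input meets a random set of distinct tasks, as in a contrastive batch, a sufficiently large polynomial batch suffices. Under LWE, a batch of size $k^{1-\delta}$ does not, where $k$ is the width of the encoder.

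## 1 INTRODUCTION

CLIP [24] learns an embedding by scoring every image in a batch against every caption. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] interprets this as the selection of a Reproducing Kernel Hilbert Space (RKHS) shared by $T$ binary logistic tasks. Its aim is to replace the training of a neural encoder by a tractable kernel method. Its error bound stops depending on the number $M$ of candidate kernels once $\log M\le\sqrt T$. Statistically, the dictionary can therefore be large enough to imitate a family of neural networks.

The computational half of this aim is unresolved, because the estimator of [1] visits all $M$ kernels. There is reason to hope that many tasks help here too. A single ReLU network is cryptographically hard to learn [12]. But when the tasks are *diverse*, every hidden neuron is a linear combination of their logits, and for real-valued outputs this leads to efficient algorithms on suitable input distributions [6; 17].

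We show that for classification the hope fails in the sampling model of [1], and we determine what restores it. That model gives each task its own inputs, whereas CLIP attaches many labels to the same input. As a preview, consider

$$\mathbb E[Y_t\mid x]=g\big(\langle a_t,(Wx)_+\rangle\big),\qquad t=1,\dots,T,$$

with bounded logits, polynomially bounded norms, diverse heads $a_t$ and a bi-Lipschitz link $g$. The learner receives $r$ conditionally independent labels per input, from tasks of its choice, with repetition allowed. Our contributions concern worst-case instances of this model.

- **Diversity does not make classification tractable.** Under LWE, for every non-affine link, no efficient learner with $r=1$ reaches a fixed constant error, even if the heads have constant condition number (Theorem 6.1).
- **A classification of links.** Under LWE, some constant $r$ allows efficient learning if and only if $g^{-1}$ is a polynomial (Theorem 6.2).
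- **A sharp threshold for the logistic link.** At problem size $N$, $O(\log N)$ labels per input suffice. Under sparse LPN, $o(\log N)$ do not. With $c\log N$ labels we also prove an unconditional statistical query lower bound of $2^{N^c}$ (Theorem 6.3).
- **A computational role for large batches.** For the logistic link and random distinct tasks, a sufficiently large polynomial batch suffices. Under LWE, a batch of size $k^{1-\delta}$ does not suffice for width $k$ (Theorem 6.4).

The lower bounds are the main new ingredient. Diversity is a property of the logits, while the labels have mean $g$ of the logits. We let each mean be a sum of a few oscillations that are computationally invisible. Applying $g^{-1}$ creates their beat frequencies, and these make the logits span every neuron. A learner with $r$ labels per input sees only beats of order at most $r$, and we arrange for all nonconstant beats of these orders to remain invisible.

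### 1.1 RELATED LITERATURE

One line of work studies the sample complexity of learning a shared kernel or representation [1; 23; 15; 28; 9]. Task diversity is a standard assumption there, and the guarantees for neural encoders concern empirical risk minimization. Aliakbarpour et al. [2] ask how many inputs each task needs. We ask how many tasks each input needs.

A second line gives efficient algorithms. Bakshi et al. [6] and Ge et al. [17] learn two-layer networks with a full-rank output layer from entire real-valued output vectors, under Gaussian or symmetric inputs. Collins et al. [10] analyze gradient training on binary tasks that share a linear subspace. Daniely [11] learns label hierarchies when every input carries all its labels.

A third line proves hardness. The single-task results closest to ours are those of Daniely & Vardi [12], whose indicator neurons we borrow, and Song et al. [27], who use periodic targets. Bairaktari et al. [5] prove hardness for multi-task learning with shared coordinates, and Joshi et al. [21] for supervision by several chains of thought. To our knowledge, no published lower bound covers diverse heads with bounded logits.

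Our LWE reduction is a variant of modulus switching [8; 19], and the statistical query bound uses the orthogonality argument of [7]. Our algorithm uses the boosting scheme of multicalibration [20; 18; 16]. It also uses the identity $z_+(z_+-z)=0$ and its semidefinite relaxation, familiar from network verification [25].

### 1.2 NOTATION

We write $z_+=\max(z,0)$, $[d]=\{1,\dots,d\}$, $\mathrm e(\theta)=\exp(2\pi i\theta)$, and $\mathbb I\{\cdot\}$ for the indicator function. Vector norms are Euclidean and matrix norms are Frobenius unless stated otherwise. For a positive definite matrix, $\sigma_{\min}$ is its least eigenvalue and $\mathrm{cond}$ its condition number. The positive constants $c,C$ may change from line to line. Real numbers are handled to polynomially many bits, and we suppress the resulting negligible sampling errors.

## 2 KERNEL SELECTION OVER RELU ENCODERS

A matrix $W$ with rows $w_1,\dots,w_k$ defines an encoder $\phi(x)=(Wx)_+$ and an RKHS with kernel $\langle\phi(x),\phi(x')\rangle$. Biases are included through a constant input coordinate. These spaces form our dictionary, and exactly one of them is active.

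Task $t$ has a head $a_t\in\mathbb R^k$, a logit $f_t=\langle a_t,\phi\rangle$, and labels $Y_t\in\{\pm1\}$ with

$$\mathbb E[Y_t\mid x]=g(f_t(x)),\qquad x\sim\Pi .$$

The distribution $\Pi$ is unknown. The logistic model of [1] is the case $g(u)=\tanh(u/2)$. As in [1], the error of a predictor is

$$\mathrm{err}(\hat f)=\frac1T\sum_{t=1}^T\|\hat f_t-f_t\|_{L_2(\Pi)}^2 .$$

The predictor need not be a ReLU network or a kernel machine.

## 3 LABELS PER INPUT

We consider two ways of collecting data. In both, each call draws a fresh $x\sim\Pi$, and the labels are independent given $x$.

- **The $r$-label oracle.** Before seeing $x$, the learner lists at most $r$ tasks, with repetition allowed. It receives $x$ and one label for each entry of the list. The independent samples of [1] correspond to $r=1$.
- **The batch oracle of size $r\le T$.** Each task is selected independently with probability $r/T$. The learner receives $x$ and one label for each selected task.

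A *statistical query with $r$ labels* specifies a list of at most $r$ tasks and a $[-1,1]$-valued function of the input and the labels. The answer is the mean of this function, up to a given tolerance.

## 4 METHOD

Put $y(x)=T^{-1/2}(f_1(x),\dots,f_T(x))$, which has norm at most one when $|f_t|\le1$. Our algorithm predicts the lifted vector $\pi^*(x)=(y,yy^\top,\|y\|^2)$. Its forecasts lie in the convex set

$$\mathcal K=\{(m,S,\tau):\ S\succeq mm^\top,\ \tau=\operatorname{tr}S\le1\}.$$

It uses a cubic kernel on the input *and the current forecast*, with feature map

$$\Psi(x,\pi)=5^{-3/2}u^{\otimes3},\qquad u=(1,x/N,\pi).$$

Here $N$ bounds $\|x\|$. Since $\|\pi\|^2\le3$ on $\mathcal K$, we have $\|\Psi\|\le1$.

The labels are first turned into nearly unbiased estimates $\hat\pi$ of $\pi^*(x)$, as described in Sections D and E. Starting from $\pi_0=0$, round $i$ draws $n$ fresh pairs $(x_j,\hat\pi_j)$ and sets

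$$\hat G_i=\frac1n\sum_{j=1}^n\big(\hat\pi_j-\pi_i(x_j)\big)\Psi\big(x_j,\pi_i(x_j)\big)^\top,\qquad
\pi_{i+1}(x)=\operatorname{Proj}_{\mathcal K}\Big[\pi_i(x)+\hat G_i\Psi\big(x,\pi_i(x)\big)\Big].\tag{4.1}$$

After $R$ rounds, the algorithm picks $i\in\{0,\dots,R-1\}$ uniformly and returns $\hat f=\sqrt T\,m$, where $m$ is the first component of $\pi_i$. Each projection is a semidefinite program. The dictionary is never enumerated.

## 5 ASSUMPTIONS

The first three assumptions describe the model and hold throughout.

**Assumption 5.1** (Link). The function $g:\mathbb R\to[-1,1]$ is known, efficiently computable and $L$-Lipschitz. On $[-1,1]$ it is increasing, with a Lipschitz inverse $\lambda:I\to[-1,1]$.

The words "affine" and "polynomial" always refer to these intervals.

**Assumption 5.2** (Bounded Encoder). The input dimension, the width $k$ and the norms $\|w_j\|$ are at most $N$. On the support of $\Pi$ we have $\|x\|\le N$ and $|f_t(x)|\le1$ for all $t$.

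**Assumption 5.3** (Task Diversity). The matrix $\Sigma=\frac1T\sum_ta_ta_t^\top$ satisfies $N^{-1}I_k\preceq\Sigma\preceq NI_k$.

We call such a model an *instance of size $N$*, where $N\ge2$. A learner is *efficient* if training and prediction take time $\mathrm{poly}(N,T)$. The model is *efficiently learnable* from an oracle if some efficient learner achieves $\mathrm{err}\le1/N$ with probability at least $2/3$ on every instance of size $N$. Increasing $N$ then gives any desired accuracy.

The next two assumptions are used only for lower bounds. In both, "indistinguishable" means that no randomized polynomial-time test has advantage at least $1/2$ for all large $d$.

**Assumption 5.4** (LWE). There are efficiently computable parameters $d<q\le\mathrm{poly}(d)$ and $0<\alpha\le1/10$ with the following property. For a uniform secret $s\in\{0,1\}^d$, any polynomial number of samples

$$\big(u,\ \langle u,s\rangle/q+\varepsilon\bmod1\big),\qquad u\sim\mathrm{Unif}(\mathbb Z_q^d),\quad\varepsilon\sim\mathcal N(0,\alpha^2),$$

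are indistinguishable from uniform samples on $\mathbb Z_q^d\times[0,1)$.

This is the binary-secret form of Regev's problem [26]. For suitable parameters it is as hard as the usual form [8; 22].

**Assumption 5.5** (Sparse LPN). There is $\delta_0>0$ such that, for every $C$, some constant $h\ge9$ has the following property. Let $s\in\{\pm1\}^d$ be uniform. A sample is a uniform tuple of distinct indices $(i_1,\dots,i_h)$ together with the bit $s_{i_1}\cdots s_{i_h}$, flipped with probability $d^{-\delta_0}$. Then $d^C$ samples are indistinguishable from samples whose bits are uniform and independent of everything else.

Assumptions of this type appear in [3; 4; 13].

## 6 MAIN RESULTS

Without a limit on running time, $\mathrm{poly}(N,T)$ calls to the 1-label oracle suffice, by least squares over a net of the parameters. All the obstacles below are therefore computational.

**Theorem 6.1.** Suppose that $g$ is not affine and that Assumption 5.4 holds. There are constants $\epsilon_g,C_g>0$ such that no efficient learner with the 1-label oracle achieves $\mathrm{err}\le\epsilon_g$ with probability $2/3$ on all instances with $\mathrm{cond}(\Sigma)\le C_g$. This remains true if $T=N^{j}$ for any fixed integer $j\ge1$.

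The hard instances select one kernel from an explicit dictionary of $M$ kernels with $\log M\ll\sqrt T$. This is the regime in which the bound of [1] charges nothing for selection. The link is essential: with the identity link, diverse tasks on the same encoders reveal the active kernel through first moments (Remark B.3).

**Theorem 6.2.** If $\lambda$ is a polynomial of degree $j$, the model is efficiently learnable from the $2j$-label oracle. If $\lambda$ is not a polynomial and Assumption 5.4 holds, it is not efficiently learnable from the $r$-label oracle for any constant $r$.

The logistic and probit links fall in the second case. For the logistic link we determine the order of growth.

**Theorem 6.3.** Let $g(u)=\tanh(u/2)$. There are absolute constants $c,C>0$ for which the following hold.

(a) The model is efficiently learnable from the $r$-label oracle if $r\ge C\log N$.

(b) Under Assumption 5.5, it is not efficiently learnable from this oracle if $r=o(\log N)$.

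(c) Let $N$ be large. No learner making at most $2^{N^c}$ statistical queries, each with at most $c\log N$ labels and tolerance $2^{-N^c}$, achieves $\mathrm{err}\le1/N$ with probability $2/3$ on all instances of size $N$ with $T=N$.

Part (a) uses repeated independent annotations of an input by the same task. The last theorem concerns distinct tasks.

**Theorem 6.4.** Let $g(u)=\tanh(u/2)$.

(a) There is an absolute constant $C$ such that the model is efficiently learnable from the batch oracle whenever $N^C+\log T\le r\le T$.

(b) Fix $\delta\in(0,1)$. Under Assumption 5.4, the model is not efficiently learnable from the batch oracle of size $k^{1-\delta}$, even on instances with $\mathrm{cond}(\Sigma)\le k^\delta$.

## 7 CONCLUSION

Replacing a contrastive batch by tasks with independent samples preserves polynomial sample complexity, but under LWE it can destroy tractability. For one ReLU layer with diverse logistic heads, and under sparse LPN, efficient learning from chosen tasks begins at $\Theta(\log N)$ labels per input. These results concern worst-case realizable instances and do not describe gradient training of CLIP. We have not optimized the polynomial in our algorithm, and the exact exponent of the critical batch size remains open.

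## A DIVERSE TASKS FROM FEW FREQUENCIES

All lower bounds use the same construction. The input determines a latent element $z=z(x)$ of an abelian group $\mathbb G$ of order $k$, and $\phi(x)$ is the indicator vector of $z$. A head is then a function $a:\mathbb G\to\mathbb R$, and its logit is $a(z)$.

Fix an integer $p$ and numbers $\mu_0$ and $\beta>0$ with $[\mu_0-\beta,\mu_0+\beta]\subset I$. To draw a task, take characters $\chi_1,\dots,\chi_p$ of $\mathbb G$ from a distribution to be specified, and independent uniform points $\omega_1,\dots,\omega_p$ on the unit circle. Set

$$\mu(z)=\mu_0+\frac\beta p\sum_{i=1}^p\operatorname{Re}\big(\omega_i\chi_i(z)\big),\qquad a(z)=\lambda(\mu(z)).\tag{A.1}$$

The logits lie in $[-1,1]$, and the label has conditional mean $\mu(z)$. Define Fourier coefficients on the torus by

$$\Lambda(\omega):=\lambda\Big(\mu_0+\frac\beta p\sum_i\operatorname{Re}\omega_i\Big)=\sum_{l\in\mathbb Z^p}\hat\Lambda_l\,\omega^l .$$

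Write $\chi^l=\prod_i\chi_i^{l_i}$ and $\mathbf 1=(1,\dots,1)$.

**Lemma A.1.** Every character $\chi$ is an eigenvector of $\bar\Sigma=\mathbb E\,aa^\top$, with eigenvalue $k\sum_l|\hat\Lambda_l|^2\,\mathbb P(\chi^l=\chi)$.

*Proof of Lemma A.1.* As a function of $\omega$, the value $a(z)$ has Fourier coefficients $\hat\Lambda_l\chi^l(z)$. Parseval's identity gives

$$\mathbb E_\omega\, a(z)a(z')=\sum_l|\hat\Lambda_l|^2\chi^l(z)\overline{\chi^l(z')}.$$

Average over the choice of characters and use their orthogonality. □

**Lemma A.2.** (i) Suppose that $\lambda$ is not a polynomial of degree less than $p$. For every $r$ there are admissible rational $\mu_0,\beta$ with $\beta\le(1-|\mu_0|)/(10r)$ and $\hat\Lambda_{\mathbf 1}\ne0$.

(ii) For the logistic link, $\mu_0=1/4$ and $\beta=1/5$ are admissible, and $\hat\Lambda_l\ge55^{-p}$ for all $l\in\{0,1\}^p$.

*Proof of Lemma A.2.* (i) Suppose that the coefficient vanishes for all such pairs. By continuity, it vanishes for all $\mu_0$ in any compact subinterval of the interior of $I$ and all sufficiently small $\beta$. By linearity, the same holds for mollifications of $\lambda$ on slightly smaller intervals. For a smooth function $\tilde\lambda$, Taylor's formula shows that the coefficient is

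$$\tilde\lambda^{(p)}(\mu_0)\big(\beta/(2p)\big)^p+o(\beta^p).$$

Hence the mollifications are polynomials of degree less than $p$. So is their limit $\lambda$, a contradiction.

(ii) Here $\lambda(\mu)=\log\frac{1+\mu}{1-\mu}$, and $\lambda(0.45)<1$ gives admissibility. The Taylor coefficients at $1/4$ are $b_0=\log(5/3)>1/2$ and

$$b_j=\frac{(4/3)^j-(-4/5)^j}{j}\ge\frac1{2j},\qquad j\ge1.$$

Thus all terms in the expansion of $\Lambda$ have nonnegative Fourier coefficients. If $l$ has $j\ge1$ ones, the term of degree $j$ contributes

$$b_j\,j!\Big(\frac\beta{2p}\Big)^j\ge\frac{10^{-p}e^{-p}}{2p}\ge55^{-p},$$

where we used $p^j/j!\le e^p$ and $2p\le2^p$. For $l=0$, use $b_0$. □

Now draw $T$ independent tasks. For a predictor $\hat f$ and a uniform task $t$, define

$$\Delta(\hat f)=\mathbb E\big[(Y_t-\mu_0)\big(g(\hat f_t(x))-\mu_0\big)\big].$$

**Lemma A.3.** Let $T\ge C\max\{k^2/\sigma_{\min}(\bar\Sigma)^2,\,p^2\}$. With probability at least $0.98$, we have $\frac12\bar\Sigma\preceq\Sigma\preceq\frac32\bar\Sigma$, and for every $\hat f$,

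$$\mathrm{err}(\hat f)\le\frac{\beta^2}{16pL^2}\quad\Longrightarrow\quad\Delta(\hat f)\ge\frac{\beta^2}{8p}.\tag{A.2}$$

*Proof of Lemma A.3.* Since $\|a\|^2=O(k)$, we have $\mathbb E\|\Sigma-\bar\Sigma\|^2=O(k^2/T)$. Markov's inequality gives the first claim with probability $0.99$.

The quantity $\mathcal V=\frac1T\sum_t\mathbb E_x(\mu_t-\mu_0)^2$ is an average of independent terms in $[0,\beta^2]$, each with mean $\beta^2/(2p)$. By Chebyshev's inequality, $\mathcal V\ge\beta^2/(4p)$ with probability $0.99$. The Cauchy-Schwarz inequality gives $\Delta\ge\mathcal V-L\sqrt{\mathcal V\cdot\mathrm{err}}$, and (A.2) follows. □

**From simulation to hardness.** Call an oracle *blind* if its labels are independent of its input and a single requested label has mean $\mu_0$. For a blind oracle, $\Delta(\hat f)=0$ for every $\hat f$.

Suppose that an efficient procedure turns genuine cryptographic samples into the true oracle, and uniform samples into a blind oracle. Run the learner on this procedure, within its time bound, and estimate $\Delta$ from $d$ fresh calls. Accept if the estimate exceeds $\beta^2/(16p)$. In our applications $\beta$ is constant and $p=O(\log d)$, so by Hoeffding's inequality the estimate misleads with negligible probability.

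A learner that meets the error bound in (A.2) with probability $2/3$ therefore gives a test with advantage at least $0.98\cdot\frac23-o(1)>\frac12$. The procedure may also use a guess about the secret with polynomially many possible values. We then try all values and accept if any run accepts.

## B PROOF OF THEOREM 6.1 AND THE LOWER BOUND IN THEOREM 6.2

Let $Q=d^{10}$ and let $k$ be a prime in $[dQ,2dQ]$. Draw $\xi$ uniformly from $\{0,\dots,Q-1\}^d$ and put

$$x=(1,\xi,\xi\xi^\top),\qquad z=\langle s,\xi\rangle\in\{0,\dots,k-1\},\qquad \phi_j(x)=\big(1-(z-j)^2\big)_+=\mathbb I\{z=j\},$$

for $0\le j<k$. Each pre-activation is linear in $x$, and all dimensions and norms are polynomial in $d$. The dictionary has $M=2^d$ kernels, one for each $s$. We take $\mathbb G=\mathbb Z_k$, with characters $\psi_\nu(z)=\mathrm e(\nu z/k)$.

Call a frequency $\nu\in\mathbb Z_k$ *safe* if $\mathrm{dist}(l\nu/k,\mathbb Z)\ge d^2/Q$ for all $1\le l<d$. The safe set is symmetric and excludes $0$. Multiplication by $l$ permutes $\mathbb Z_k$ and $d^2k/Q\le2d^3$, so at most $4d^4$ frequencies are unsafe. Summing a geometric series, a safe $\nu$ satisfies

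$$\big|\mathbb E\,\mathrm e(l\nu\xi_1/k)\big|\le\frac1{2d^2}\qquad(1\le|l|<d).\tag{B.1}$$

The next lemma uses one LWE secret to serve all safe frequencies.

**Lemma B.1.** Let $\rho=(1-1/d)^{\sum_is_i}\,e^{-2\pi^2\alpha^2}$, which is at least $1/5$. For any safe $\nu$, an efficient procedure turns LWE samples into a pair $(\xi,\Omega)$ such that $\xi$ is uniform, $|\Omega|=1$ and

$$\mathbb E[\Omega\mid\xi]=\rho\,\psi_\nu(z).$$

On uniform samples it returns a uniform $\xi$ and an independent uniform $\Omega$.

*Proof of Lemma B.1.* Let $F(\theta)=\sum_{|l|<d}(1-|l|/d)\,\mathrm e(l\theta)\ge0$ be the Fejér kernel. Consider the joint law in which $\xi_i$ is uniform and

$$\mathbb P(u_i\mid\xi_i)=q^{-1}F(u_i/q-\nu\xi_i/k),\qquad u_i\in\mathbb Z_q .$$

Since $q>d$, these probabilities sum to one, and

$$\mathbb E[\mathrm e(u_i/q)\mid\xi_i]=(1-1/d)\,\mathrm e(\nu\xi_i/k).$$

By (B.1), the marginal $P(u_i)$ is at most $(1+1/d)/q$.

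Accept a sample $(u,v)$ with probability $\frac13\prod_iqP(u_i)\le e/3$. The overall acceptance probability is $1/3$, and an accepted $u$ has law $P^{\otimes d}$. Draw each $\xi_i$ from its conditional law given $u_i$, and return $\Omega=\mathrm e(v)$.

The pairs $(\xi_i,u_i)$ are now independent with the joint law above. For an LWE sample, $\Omega=\mathrm e(\varepsilon)\prod_{i:s_i=1}\mathrm e(u_i/q)$, which gives the formula. For a uniform sample, $v$ is independent of $(u,\xi)$. □

Call a set of nonzero frequencies *$r$-safe* if every signed sum of at most $r$ of its elements, with repetition allowed, is zero or safe.

Suppose that all tasks use frequencies from such a set, and consider a list of $j\le r$ tasks. Put $\beta'=\beta/(1-|\mu_0|)$. For a label value $y=\pm1$,

$$\frac{1+y\mu(z)}2=\frac{1+y\mu_0}2\Big[1+\frac{\beta'}{2p}\sum_{i=1}^p\sum_{\pm}\frac{(1-|\mu_0|)\,y}{1+y\mu_0}\big(\omega_i\chi_i(z)\big)^{\pm1}\Big].$$

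Let $P_0$ be the law of $j$ independent labels with mean $\mu_0$. Multiplying these identities over the list gives

$$\mathbb P(\mathbf y\mid z)=P_0(\mathbf y)\Big[1+\sum_\iota\gamma_\iota\,\kappa_\iota(\mathbf y)\,\psi_{\nu_\iota}(z)\Big],\qquad \bar\gamma:=\sum_\iota\gamma_\iota=(1+\beta')^j-1.\tag{B.2}$$

Here $\gamma_\iota\ge0$, $|\kappa_\iota|\le1$ and $\mathbb E_{P_0}\kappa_\iota=0$, and each $\nu_\iota$ is zero or safe.

**Lemma B.2.** Let $p$ and $r$ be constants and $\beta'\le1/(10r)$. If the frequencies come from an $r$-safe set, then given $\rho$, the $r$-label oracle can be simulated efficiently from LWE samples. On uniform samples the simulation is blind.

*Proof of Lemma B.2.* We have $\bar\gamma\le e^{1/10}-1<\rho$. Choose $\iota$ with probability $\gamma_\iota/\bar\gamma$. If $\nu_\iota$ is safe, obtain $(\xi,\Omega)$ from Lemma B.1. If $\nu_\iota=0$, take a fresh $\xi$ and $\Omega=\rho$. Draw the labels from

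$$P_0(\mathbf y)\Big[1+\frac{\bar\gamma}{\rho}\operatorname{Re}\big(\kappa_\iota(\mathbf y)\Omega\big)\Big],$$

which is a probability distribution by the properties of $\kappa_\iota$.

The input is independent of $\iota$. Averaging over $\iota$ and $\Omega$ therefore gives the real part of (B.2), which equals (B.2). On uniform samples, the terms with $\nu_\iota\ne0$ average to zero. For a single label these are all the terms, so the oracle is blind. □

The number $\rho$ has at most $d+1$ possible values, so it can be guessed. It remains to choose frequencies that make the heads diverse.

*Proof of Theorem 6.1.* Take $p=2$, and take $\mu_0,\beta$ from Lemma A.2(i) with $r=1$. Let $\mathcal S$ be the safe set, so $|\mathcal S|\ge0.9k$ for large $d$. For each task, draw $\nu_1,\nu_2$ independently and uniformly from $\mathcal S$.

We add one constant neuron of value $|\hat\Lambda_0|$, with head entry $\pm1$ matching the sign of $\hat\Lambda_0$, and subtract $\hat\Lambda_0$ from the other head entries. This leaves the logits unchanged. The other entries now have mean zero, so $\bar\Sigma$ is block diagonal. One block equals $1$. By Lemma A.1, the other has eigenvalues

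$$k\sum_{l\ne0}|\hat\Lambda_l|^2\,\mathbb P(l_1\nu_1+l_2\nu_2=\nu),\qquad\nu\in\mathbb Z_k .$$

For the lower bound, $\mathbb P(\nu_1+\nu_2=\nu)\ge(2|\mathcal S|-k)/k^2\ge0.8/k$. Every eigenvalue is therefore at least $0.8|\hat\Lambda_{\mathbf 1}|^2$.

For the upper bound, if $l\notin k\mathbb Z^2$, the probability is at most $1/|\mathcal S|$. These terms contribute $O(1)$. Since $\Lambda$ is Lipschitz, $\sum_l\|l\|^2|\hat\Lambda_l|^2<\infty$, so the terms with $l\in k\mathbb Z^2\setminus\{0\}$ contribute $O(1/k)$.

Thus the spectrum of $\bar\Sigma$ lies between positive constants depending only on $g$. Take $N$ to be a sufficiently large power of $d$, and $T=N^j$. Lemma A.3 applies to these heads with the same proof and bounds $\mathrm{cond}(\Sigma)$. Lemma B.2 and the last part of Section A complete the proof, with $\epsilon_g=\beta^2/(32L^2)$. □

**Remark B.3.** For the identity link, diverse tasks on this encoder are easy. If $s\ne0$, symmetry gives $\mathrm{Cov}(Y_t,\xi_i)=s_i\theta_t$ for some number $\theta_t$. Diversity expresses $z$ as a combination of the $f_t$ with polynomially bounded coefficients. Since $\mathrm{Cov}(z,\xi_i)=s_i\mathrm{Var}(\xi_1)$, some $|\theta_t|$ is at least inverse polynomial, and the empirical covariances of that task reveal $s$.

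For several labels we need a sparser set of frequencies.

**Lemma B.4.** Let $2\le b<k$ and $b^p\ge k$, and suppose that $\binom{2pb+r}{r}=O(\sqrt k)$. Draw one uniform $\theta\in\mathbb Z_k\setminus\{0\}$, common to all tasks. Let each task use the frequencies $\nu_i=\theta j_ib^{i-1}$, where $j_1,\dots,j_p$ are independent and uniform in $[b]$. Then for every $\theta$,

$$\bar\Sigma\succeq\tfrac12|\hat\Lambda_{\mathbf 1}|^2I_k,$$

and the set of possible frequencies is $r$-safe with probability $1-o(1)$.

*Proof of Lemma B.4.* The sum $\sum_ij_ib^{i-1}$ is uniform on $b^p\ge k$ consecutive integers. Hence $\sum_i\nu_i$ takes every value in $\mathbb Z_k$ with probability at least $1/(2k)$, and Lemma A.1 gives the first claim.

The $pb$ numbers $jb^{i-1}$ are nonzero modulo $k$. They have at most $\binom{2pb+r}{r}$ signed sums of at most $r$ terms. Each sum that is nonzero modulo $k$ becomes uniform on $\mathbb Z_k\setminus\{0\}$ after multiplication by $\theta$. A union bound gives failure probability $O(\sqrt k\cdot d^4/k)=o(1)$, since $k\ge d^{11}$. □

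*Proof of the lower bound in Theorem 6.2.* Given a constant $r$, take $p=2r$ and $b=\lceil k^{1/p}\rceil$. Then $\binom{2pb+r}{r}=O(b^r)=O(\sqrt k)$. Take $\mu_0,\beta$ from Lemma A.2(i).

By Lemmas B.4 and A.3, and since $\|a\|^2\le k$, the tasks form an instance of size $N$ with $T=N$ a sufficiently large power of $d$. Also $1/N\le\beta^2/(16pL^2)$ for large $d$. Lemma B.2 and the last part of Section A complete the proof. □

## C PROOF OF THE LOWER BOUNDS IN THEOREM 6.3

In this section $g$ is logistic, $\mu_0=1/4$ and $\beta=1/5$. For part (b) we use $\mathbb G=\{\pm1\}^p$. We need characters that generate all others, although every small family of them has little overlap.

**Lemma C.1.** For each constant $h\ge9$ there is $c_h>0$ such that an efficient randomized procedure finds, with probability $1-o(1)$ as $p\to\infty$, sets $R_1,\dots,R_p\subset[p]$ with the following properties.

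1. Each set has between $h-2$ and $h$ elements, and their indicator vectors form a basis of $\mathbb F_2^p$.
2. Any at most $c_hp$ of the sets can be ordered so that each has at least $h-8$ elements outside the preceding ones.

*Proof of Lemma C.1.* Draw independent uniform $(h-1)$-subsets $R_1',\dots,R_p'$. Process them in order. If $R_i'$ lies outside the span of $R_1,\dots,R_{i-1}$, put $R_i=R_i'$. Otherwise, flip a coordinate whose unit vector lies outside that span. This gives property 1.

Reveal the elements of $j$ fixed sets $R_i'$ one at a time. Each repeats an earlier element with conditional probability at most $2hj/p$. The probability that some $j$ sets have at least $2j$ repeats is therefore at most

$$\binom pj2^{hj}(2hj/p)^{2j}\le(C_hj/p)^j .$$

With $c_h=1/(2C_h)$, the sum over $1\le j\le c_hp$ is $o(1)$.

Outside this event, any $j\le c_hp$ of the modified sets cover at least $(h-4)j$ points, using at most $hj$ incidences. At least $2(h-4)j-hj=(h-8)j$ points are then covered exactly once. So one of the sets has $h-8$ points of its own. Place it last and repeat the argument. □

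*Proof of Theorem 6.3(b).* Suppose that a learner runs in time $N^{C_0}$ when $T=N$, where $C_0\ge1$. Take $h$ from Assumption 5.5 with $C=C_0+11$. Set $p=\lfloor(\ln d)/20\rfloor$ and $N=T=d+1$.

**(The instance)** Choose $p$ disjoint blocks in $[d-2]$, each of size at least $d/(2p)$. Draw one uniform index $i_j$ from each block $j$. Let $x$ consist of a constant coordinate and the indicator vector of $\{i_1,\dots,i_p\}$. The coordinates $z_j=s_{i_j}$ are linear functions of $x$. As in [12], the $k=2^p$ neurons

$$\phi_\zeta(x)=\big(1-p+\langle\zeta,z\rangle\big)_+=\mathbb I\{z=\zeta\},\qquad\zeta\in\{\pm1\}^p,$$

give the indicator vector of $z$.

All tasks use the characters $\chi_i(z)=\prod_{j\in R_i}z_j$. Every character equals $\chi^l$ for some $l\in\{0,1\}^p$. Lemmas A.1 and A.2(ii) give

$$k\,55^{-2p}I_k\preceq\bar\Sigma\preceq kI_k .$$

Since $55^{4p}=o(d)$, Lemma A.3 applies. For large $d$ we obtain an instance of size $N$, and $1/N\le\beta^2/(16pL^2)$.

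**(Simulating the input)** Guess the two bits $s_{d-1},s_d$. For each requested label, choose a uniform $i\in[p]$. By (A.1), it suffices to give that label the conditional mean $\mu_0+\beta\operatorname{Re}(\omega_i)\chi_i(z)$, where $\omega_i$ belongs to its task.

At most $r\le c_hp$ distinct sets $R_i$ are chosen. Process them in the order of Lemma C.1. For $R_i$, assign its elements to the first $|R_i|$ slots of an LPN tuple. Draw samples until one satisfies these conditions:

- A slot whose element occurred in an earlier set holds the index already chosen for that element.
- A slot with a new element $j$ holds an index in block $j$. This index becomes $i_j$.
- The at most two remaining slots hold prescribed distinct indices from $\{d-1,d\}$.

At least $h-8$ slots are new, so a sample is accepted with probability at least $d^{-8}(2p)^{-h}\ge d^{-9}$. The new indices are uniform in their blocks. After all sets are processed, draw the remaining $i_j$ uniformly.

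Removing the guessed bits, we obtain $x\sim\Pi$ and, for each chosen set, a bit $b_i$. It equals $\chi_i(z)$, flipped independently with probability $\eta=d^{-\delta_0}$.

**(Simulating the labels)** The labels that chose the same $i$ must have one of two product laws, $P_{+1}$ or $P_{-1}$, according to the value of $\chi_i(z)$. The likelihood ratio between these laws, in either direction, is at most

$$\Big(\frac{3/4+1/5}{3/4-1/5}\Big)^r\le2^r\le\frac{1-\eta}\eta,$$

because $r=o(\log d)$. Hence

$$\frac{(1-\eta)P_{b_i}-\eta P_{-b_i}}{1-2\eta}$$

is a probability distribution, and we draw these labels from it. Averaging over the flip gives exactly $P_{\chi_i(z)}$. If $b_i$ is uniform, the average is $(P_{+1}+P_{-1})/2$, so the oracle is blind.

The whole test uses $O(d^{C_0+10})$ samples in expectation, hence at most $d^{C_0+11}$ with probability $1-o(1)$. By the last part of Section A, this contradicts Assumption 5.5. □

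*Proof of Theorem 6.3(c).* Use the encoder of Section B. Apply Lemma B.4 with $b=2$, $p=\lceil\log_2k\rceil$ and $r=\lfloor p/20\rfloor$. Its hypothesis holds because

$$\binom{4p+r}{r}\le(81e)^{p/20}\le2^{0.4p}.$$

By Lemma A.2(ii), $\bar\Sigma\succeq\frac12 55^{-2p}I_k$. Lemma A.3 therefore gives an instance of size $N$ with $T=N$ and $d=\lfloor N^{1/C}\rfloor$, for an absolute constant $C$. In particular, $r\ge c\log N$.

Define a reference law by keeping only the leading term and the terms with $\nu_\iota=0$ in (B.2). This is the average of (B.2) over $z\in\mathbb Z_k$. It is a blind oracle and does not depend on $s$. For any query, the true mean minus the reference mean equals

$$\sum_{\iota:\,\nu_\iota\ne0}\gamma_\iota\,\mathbb E_\xi\big[H_\iota(\xi)\,\psi_{\nu_\iota}(\langle s,\xi\rangle)\big],\qquad|H_\iota|\le1,\tag{C.1}$$

where the functions $H_\iota$ do not depend on $s$.

For a safe $\nu$, consider the $2^d$ functions $\xi\mapsto\psi_\nu(\langle s,\xi\rangle)$. Their Gram matrix is the $d$-th tensor power of a $2\times2$ matrix with unit diagonal. By (B.1), its operator norm is at most $(1+1/(2d^2))^d\le2$. So each expectation in (C.1) has mean square at most $2^{1-d}$ over uniform $s$. Since $\bar\gamma\le2^r$, the whole sum has mean square at most $2^{2r+1-d}$.

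Fix the tasks and the learner's randomness, and answer each query by its reference mean. The queries and the output are then independent of $s$. Suppose that there are at most $2^{d/4}$ queries, of tolerance $2^{-d/4}$. By Markov's inequality and a union bound, all answers are valid except for a fraction $2^{2r+1-d/4}=o(1)$ of secrets.

The quantity $\Delta(\hat f)/2$ is an average of single-label queries with reference mean zero. The same estimate gives $|\Delta(\hat f)|\le2^{1-d/4}$ for all but an $o(1)$ fraction of secrets. By (A.2), $\mathrm{err}(\hat f)>1/N$ with probability at least $0.98-o(1)$ over the instance and the learner. Averaging gives a fixed instance on which the learner fails with probability greater than $1/3$. □

## D PROOF OF THE UPPER BOUNDS IN THEOREMS 6.2 AND 6.3

For a forecast $\pi=(m,S,\tau):x\mapsto\pi(x)\in\mathcal K$, define

$$G(\pi)=\mathbb E\big[(\pi^*(x)-\pi(x))\,\Psi(x,\pi(x))^\top\big].$$

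**Lemma D.1.** If $\Gamma=\|G(\pi)\|$, then $\mathbb E\|m-y\|^2\le CN^4\Gamma^{1/4}$.

*Proof of Lemma D.1.* Since $5^{3/2}<12$, every matrix $U$ satisfies

$$\big|\mathbb E\langle\pi^*-\pi,\,Uu^{\otimes3}\rangle\big|\le12\,\Gamma\|U\|.\tag{D.1}$$

The first coordinate of $u$ is $1$, so in particular $\|\mathbb E(\pi^*-\pi)\|\le12\Gamma$. Also $\Gamma\le2\sqrt3$.

Let $A$ have rows $a_t^\top/\sqrt T$. Then $y=A\phi$ and $A^\top A=\Sigma$. Let $v_j$ be the $j$-th row of $\Sigma^{-1}A^\top$, so that $\langle v_j,y\rangle=\phi_j$ and $\|v_j\|^2\le N$. Fix $j$ and put

$$z=\langle w_j,x\rangle,\qquad H_j=\langle v_j,m\rangle,\qquad \ell(x)=(-zv_j,\ v_jv_j^\top,\ 0),\qquad J=\langle\ell(x),\pi(x)\rangle .$$

The ReLU identity gives $\langle\ell,\pi^*\rangle=\phi_j^2-z\phi_j=0$. Hence

$$\mathbb EJ^2=\mathbb E\langle\pi-\pi^*,J\ell\rangle .$$

The vector $\ell$ is linear in $u$, with coefficient norm at most $(2N^5)^{1/2}$. The scalar $J$ is quadratic in $u$, with the same bound. So $J\ell=Uu^{\otimes3}$ with $\|U\|\le2N^5$, and (D.1) gives $\mathbb EJ^2\le24N^5\Gamma$.

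Since $S\succeq mm^\top$, we have $H_j(H_j-z)\le J$. Whenever $H_j>z_+$, we also have $(H_j-z_+)^2\le H_j(H_j-z)$. Thus $(H_j-\phi_j)_+\le|J|^{1/2}$, and

$$\mathbb E|H_j-\phi_j|=2\,\mathbb E(H_j-\phi_j)_+-\mathbb E(H_j-\phi_j)\le2(24N^5\Gamma)^{1/4}+12\sqrt N\,\Gamma .$$

As $|H_j-\phi_j|\le2\sqrt N$, it follows that $\mathbb E(H_j-\phi_j)^2\le CN^2\Gamma^{1/4}$.

Let $P=A\Sigma^{-1}A^\top$ be the projection onto the range of $A$, and $H=(H_j)_j$. Then $P(m-y)=A(H-\phi)$. Using $\Sigma\preceq NI_k$ and $k\le N$, we get

$$\mathbb E\|P(m-y)\|^2\le CN^4\Gamma^{1/4}.$$

Finally, $\|m-Pm\|^2\le\tau-\langle P,S\rangle$. The right side is a linear functional of $\pi$ with norm $\sqrt{k+1}$, and it vanishes at $\pi^*$. Its expectation is therefore at most $12\sqrt{k+1}\,\Gamma$. Adding the two bounds proves the lemma. □

**Lemma D.2.** There is an absolute constant $c>0$ such that the following holds with $\eta=cN^{-20}$. Suppose that we can efficiently draw independent pairs $(x,\hat\pi)$ with $x\sim\Pi$ and

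$$\mathbb E\big\|\mathbb E[\hat\pi\mid x]-\pi^*(x)\big\|\le\eta,\qquad\mathbb E\|\hat\pi\|^2\le V=\mathrm{poly}(N,T).$$

Then the method of Section 4 is efficient and achieves $\mathrm{err}\le1/N$ with probability at least $2/3$.

*Proof of Lemma D.2.* Take $n=\lceil2(V+3)/\eta^2\rceil$ and $R=\lceil3/\eta^2\rceil$, and write $G_i=G(\pi_i)$. Given the past, the bias of $\hat G_i$ has norm at most $\eta$, and its variance is at most $2(V+3)/n$. So $\mathbb E\|\hat G_i-G_i\|^2\le2\eta^2$.

Let $D_i=\mathbb E_x\|\pi_i-\pi^*\|^2$. Since $\pi^*(x)\in\mathcal K$ and $\|\Psi\|\le1$, the update (4.1) gives

$$D_{i+1}\le D_i-2\langle G_i,\hat G_i\rangle+\|\hat G_i\|^2=D_i-\|G_i\|^2+\|\hat G_i-G_i\|^2 .$$

As $D_0\le3$, summing yields $R^{-1}\sum_{i<R}\mathbb E\|G_i\|^2\le3\eta^2$. Computing each projection to accuracy $O(\eta^2)$, with output in $\mathcal K$, only changes the constant $3$.

By Lemma D.1 and Jensen's inequality, the expected error is at most $CN^4\eta^{1/4}$. This is at most $1/(3N)$ for small $c$, and Markov's inequality finishes the proof. □

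*Proof of the upper bound in Theorem 6.2 and of Theorem 6.3(a).* Suppose that a polynomial $\sum_{i\le j}b_i\mu^i$ approximates $\lambda$ on $I$ within $\eta/7$. Choose a uniform task $t$ and request $j$ labels $Y^{(1)},\dots,Y^{(j)}$ from it. With $e_t$ the $t$-th unit vector, put

$$\hat y=\sqrt T\,e_t\sum_{i\le j}b_i\,Y^{(1)}\cdots Y^{(i)} .$$

By conditional independence, $\bar y=\mathbb E[\hat y\mid x]$ satisfies $\|\bar y-y\|\le\eta/7$.

Build a second copy $\hat y'$ on the same input, from an independently chosen task and $j$ further labels. Then $\hat\pi=(\hat y,\ \hat y\hat y'^\top,\ \langle\hat y,\hat y'\rangle)$ has conditional mean $(\bar y,\bar y\bar y^\top,\|\bar y\|^2)$, which is within $\eta$ of $\pi^*$. Its norm is polynomial in $T$ and $\sum_i|b_i|$. Lemma D.2 therefore applies with $2j$ labels per input.

If $\lambda$ is a polynomial, use $\lambda$ itself. For the logistic link, $I\subset[-\frac12,\frac12]$ and $\lambda(\mu)=2\sum_{i\text{ odd}}\mu^i/i$. Truncating at degree $j$ gives error at most $2^{1-j}$ and $\sum_i|b_i|\le2j$. So $j=O(\log N)$ suffices. □

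## E PROOF OF THEOREM 6.4

Part (a) uses the following special case of Theorem 1 of Davenport et al. [14].

**Proposition E.1.** Let $F$ be a $T\times T$ matrix with entries in $[-1,1]$ and nuclear norm at most $T\sqrt k$. Suppose that each entry is selected independently with probability $r/T$, and that each selected entry yields an independent logistic label. Let $\hat F$ maximize the likelihood over matrices satisfying the same two bounds. With probability at least $1-C/T$,

$$T^{-2}\|\hat F-F\|^2\le C\sqrt{k/r}\,\sqrt{1+(\log T)/r}.$$

The program is convex. The proof in [14] only compares the likelihood of $\hat F$ with that of $F$, so an approximate maximizer gives the same order of error.

*Proof of Theorem 6.4(a).* Call the batch oracle $T$ times. The matrix $F=(f_t(x_i))_{i,t}$ has rank at most $k$, so it satisfies the hypotheses of Proposition E.1. Compute $\hat F$ and choose a uniform row $i$. Return $x_i$, and let $\hat y$ be row $i$ of $\hat F$ divided by $\sqrt T$.

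Then $x_i\sim\Pi$, $\|\hat y\|\le1$ and

$$\mathbb E\|\hat y-y(x_i)\|^2\le C\sqrt{k/r}+C/T\le(\eta/5)^2,$$

provided that the exponent in the theorem is large enough. The vector $\hat\pi=(\hat y,\hat y\hat y^\top,\|\hat y\|^2)$ satisfies $\|\hat\pi-\pi^*\|\le5\|\hat y-y\|$. Apply Lemma D.2, using a fresh matrix for every pair. □

*Proof of Theorem 6.4(b).* Suppose that a learner runs in time $N^{C_0}$ when $T=N$. Put $r_0=\lceil(4C_0+4)/\delta\rceil$. Take the hard instance of Theorem 6.2 for the logistic link and $r_0$ labels. Denote its size by $N_0$, its width by $k_0\le N_0$ and its head matrix by $\Sigma_0$. It has $N_0$ tasks.

Form $K=\lceil N_0^{2/\delta}\rceil$ copies with the same secret and independent inputs. Concatenate the inputs and the encoders, and let each task read only its own copy. The new instance has

$$k=Kk_0,\qquad N=T=KN_0\le k^2,\qquad\Sigma=K^{-1}\operatorname{diag}(\Sigma_0,\dots,\Sigma_0).$$

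Hence $\mathrm{cond}(\Sigma)\le N_0^2\le k^\delta$. The quantity $\mathcal V$ in Lemma A.3 is unchanged, so (A.2) still holds.

In a batch of size $r=k^{1-\delta}$, the number of tasks selected from one copy is binomial, with mean $r/K=k_0k^{-\delta}\le k^{-\delta/2}$. The probability that any copy has more than $r_0$ selected tasks in any of the learner's calls is at most

$$N^{C_0}K(r/K)^{r_0+1}\le k^{2C_0+1-\delta r_0/2}\le1/k .$$

Outside this event, each batch is simulated exactly by one application of Lemma B.2 per copy, with a fresh input for any copy that has no selected task. On uniform samples the simulation is blind. Since $N$ is polynomial in $d$, the test at the end of Section A contradicts Assumption 5.4. □
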